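# A Trichotomy for Sublinear Approximation of Metric Partitioning with Prescribed Sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study how to partition an $n$-point metric space into $k$ nonempty classes of prescribed sizes so as to minimize a weighted sum of distances within and between classes. A fixed weighted graph with loops, the *pattern*, specifies which pairs of classes are charged. For every fixed pattern and fixed $\epsilon>0$, we determine, up to polylogarithmic factors, how many distances a randomized algorithm must query in the worst case to $(1+\epsilon)$-approximate the best partition and its cost. The answer is $\widetilde\Theta(n)$, $\widetilde\Theta(n^{4/3})$, or $\Theta(n^2)$, according to a simple condition on the pattern. There is no additive error and no dependence on the diameter.

Our general algorithm takes quasi-polynomial time. For unit weights we also prove a dichotomy for running time. Patterns of the first kind, which include min-sum $k$-clustering and minimum bisection, admit a $(1+\epsilon)$-approximation in time $O(n\log n)$, which is sublinear in the input size. Under the randomized Exponential Time Hypothesis, no other pattern admits a constant factor below 2 in polynomial time.

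*Keywords: metric partitioning; min-sum clustering; query complexity; random sampling; sublinear algorithms*

## 1. INTRODUCTION

A metric on $n$ points consists of $\Theta(n^2)$ distances, often too many to inspect. Czumaj and Sohler [6] showed that a uniform sample of size independent of $n$ suffices for several clustering problems, including min-sum $k$-clustering. Their guarantees lose a constant factor and an additive term that scales with the diameter. An additive term is unavoidable with $o(n)$ queries, but it overwhelms the optimum precisely when the data are well clustered. Between $n$ and $n^2$ queries there is room for sublinear algorithms that suffer neither loss. We ask which objectives admit them.

A *pattern* is a graph $H=([k],E)$ with at least one edge, loops allowed, and weights $W_e\ge1$. Its vertices are called *labels*. An instance of the *$H$-partition problem* consists of an $n$-point metric space $(V,d)$, accessed by distance queries, and positive integers $n_1,\dots,n_k$ with sum $n$. A *labeling* is a map $x:V\to[k]$ whose classes $V_a=x^{-1}(a)$ satisfy $|V_a|=n_a$. Its cost is

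$$\mathrm{cost}(x)=\sum_{e=ab\in E}W_e\,d(V_a,V_b),\qquad\text{where}\quad d(A,B)=\sum_{u\in A,\,v\in B}d(u,v).$$

Let OPT be the minimum cost. A *$(1+\epsilon)$-approximation algorithm* returns, with probability at least $2/3$, a labeling of cost at most $(1+\epsilon)\mathrm{OPT}$ and an estimate of that cost within a factor $1+\epsilon$.

The pattern with $k$ loops gives min-sum $k$-clustering. A complete graph gives minimum $k$-cut with prescribed sizes, and in particular minimum bisection. A matching in which one end of each edge has size 1 gives $k$-median with prescribed cluster sizes. Paths and cycles describe ordered groups in which consecutive groups should be close. A label that lies in no edge collects outliers at no charge.

Throughout, $H$ and $\epsilon$ are fixed. Hidden constants may depend on both, and we do not optimize this dependence. The notation $\widetilde O$ and $\widetilde\Theta$ also hides powers of $\log n$.

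### 1.1. Previous Research

*1.1.1. Min-Sum Clustering.* Guttmann-Beck and Hassin [14] obtained a 2-approximation for fixed $k$ by replacing each cluster with a star. Indyk [17] gave a sublinear-time approximation scheme for $k=2$. Fernandez de la Vega, Karpinski, Kenyon, and Rabani [10] gave a polynomial-time scheme for every fixed $k$. After their sampling result [6], Czumaj and Sohler [7] obtained a fixed-parameter $(4+\epsilon)$-approximation. Recently, Karthik C. S., Lee, Rabani, Schwiegelshohn, and Zhou [18] gave a fixed-parameter sublinear-time approximation scheme, and Dallal and Krauthgamer [8] studied coresets and dimension reduction. The scheme in [18] is the closest predecessor of our work. We claim no improvement on it for unconstrained min-sum clustering.

*1.1.2. Cuts with Prescribed Sizes.* For complete patterns, Guttmann-Beck and Hassin [15] gave a 3-approximation. Fernandez de la Vega, Karpinski, and Kenyon [9] gave polynomial-time approximation schemes for metric bisection and related problems with size constraints.

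*1.1.3. Additive Approximation.* General partitioning and assignment problems have additive approximation schemes that do not need the triangle inequality [1, 2, 11, 13]. For dense Max-Cut and constraint satisfaction problems, the optimal sample size is now known [4, 5]. In a metric of diameter $\Delta$, such results have error $\epsilon\Delta n^2$, which can exceed OPT by an arbitrary factor. We know of no earlier multiplicative approximation scheme, even in quasi-polynomial time, that covers all patterns and all sizes.

### 1.2. New Contribution

Call a label *isolated* if it lies in no edge or loop. Call a pattern *dominating* if every label without a loop is adjacent to at least one end of every edge, loops included. A dominating pattern has no isolated label.

*1.2.1. Query Complexity.* We prove that the query complexity of $(1+\epsilon)$-approximation, in the worst case over metrics and sizes, is as follows.

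| Pattern | Queries | Examples |
|---|---|---|
| Dominating | $\widetilde\Theta(n)$ | min-sum clustering, minimum $k$-cut, the 4-cycle |
| Not dominating, no isolated label | $\widetilde\Theta(n^{4/3})$ | two disjoint edges, the path on four labels, the 5-cycle |
| Some isolated label | $\Theta(n^2)$ | min-sum clustering with an arbitrary prescribed number of outliers |

Thus every pattern without an outlier label can be approximated from a vanishing fraction of the distances. The lower bounds hold even for estimating OPT within any constant factor. The upper bounds use time $n^{O(\log n)}$ in general.

*1.2.2. Running Time.* For dominating patterns with unit weights we reduce the time to $O(n\log n)$. At a polylogarithmic extra cost, this algorithm also handles ranges of sizes. For every pattern that is not dominating, we show that a polynomial-time approximation within a constant below 2 would contradict the randomized Exponential Time Hypothesis (ETH). Under this hypothesis, a unit-weight pattern therefore has either a sublinear-time approximation scheme or no polynomial-time scheme at all. We do not classify the running time of all weighted dominating patterns.

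### 1.3. High Level Description of Our Approach

For each edge of the pattern, we route all distances through one center. This gives a linear upper bound on the cost, as in [14, 15]. The overestimate for a pair of points is twice their Gromov product. We show that this correction can be truncated at a constant multiple of the relevant average distance. The resulting *surrogate* is a linear function minus a bounded quadratic function. It bounds the cost of every labeling from above and is nearly exact at the optimum.

For dominating patterns, a constant number of candidate centers suffices, and weak regularity handles the quadratic part. For other patterns there are many candidates, and we cannot spend $n$ queries on each. We proceed in three steps.

(i) We give each candidate a score defined through the values of transportation problems.

(ii) We estimate all these values from one set of queries. Different parts of the cost are sampled at different rates, and this is where the exponent $4/3$ arises.

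(iii) We turn only the best-scoring candidate into a labeling.

Freezing weights to obtain a transportation problem that can be studied on a sample is an idea from [6, Section 5.4]. We also use sparse approximations of distributions as in [3], the telescoping estimator of multilevel Monte Carlo [12], and a gradual replacement procedure in the spirit of [9, 13].

## 2. LINEARIZING A METRIC AROUND A CENTER

Fix a constant $\eta\le 1/(32k)$, with $1/\eta$ an integer, that is small enough in terms of $H$ and $\epsilon$. **The constant in an error term $O(\eta)$ depends only on $H$.** We assume that $n$ is large, since otherwise exhaustive search applies. We also assume $\mathrm{OPT}>0$, since otherwise every edge is a loop on a one-point class and the problem is trivial.

Let $x^*$ be an optimal labeling, with classes $V_a^*$. We write edges as $e=ab$ with $n_a\le n_b$.

In this section and the next we allow a little slack in the sizes: $|V_a|$ may range over a given integer interval contained in $[(1-\eta^2)n_a,n_a]$, where $n_a\le n$. We call such an instance *narrow*. Prescribed sizes are a special case.

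For a point $c$ and nonempty sets $A,B$, define

$$R_c(A,B)=|B|\,d(c,A)+|A|\,d(c,B),\qquad g_c(u,v)=d(c,u)+d(c,v)-d(u,v).$$

Then $d(A,B)=R_c(A,B)-\sum_{u\in A,v\in B}g_c(u,v)$. The next two lemmas also hold for pseudometrics.

**Lemma 2.1.**

(a) *$d(A,B)\le R_c(A,B)\le d(A,B)+2|A|\,d(c,B)$.*

(b) *$|R_c(A,B)-R_{c'}(A,B)|\le2|A||B|\,d(c,c')$.*

(c) *At least half of the points $c\in B$ satisfy $R_c(A,B)\le6\,d(A,B)$.*

*Proof.* The triangle inequality gives (b). It also gives $0\le g_c(u,v)\le2\min\{d(c,u),d(c,v)\}$, which implies (a). Summing $d(v,v')\le d(v,u)+d(u,v')$ over $u\in A$ and $v,v'\in B$ yields $|A|\,d(B,B)\le2|B|\,d(A,B)$. So the average of $R_c(A,B)$ over $c\in B$ is at most $3d(A,B)$, and Markov's inequality gives (c). ∎

We call the points in (c) *central* for $(A,B)$.

**Lemma 2.2.** *For every $\tau>0$,*

$$d(A,B)\le R_c(A,B)-\sum_{u\in A,\,v\in B}\min\{g_c(u,v),\tau\}\le d(A,B)+\frac{R_c(A,B)^2}{4\tau|A||B|}.$$

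*Proof.* The middle expression exceeds $d(A,B)$ by the sum of the nonnegative quantities

$$\max\{g_c(u,v)-\tau,0\}\le \frac{g_c(u,v)^2}{4\tau}\le\frac{d(c,u)\,d(c,v)}{\tau}.$$

This sum is at most $d(c,A)d(c,B)/\tau$. Finally, $4|A||B|\,d(c,A)d(c,B)\le R_c(A,B)^2$. ∎

A *profile* is a tuple $y=(y_1,\dots,y_k)$ of nonnegative measures on $V$, each of mass at most 1. We identify a labeling $x$ with the profile in which $x_a$ gives mass $1/n_a$ to each point of $V_a$. A function $G$ on $V\times V$ extends bilinearly to measures by $G(y_a,z_b)=\sum_{u,v}y_a(u)z_b(v)G(u,v)$.

Given a center $c_e$ for each edge $e=ab$, define

$$
\begin{aligned}
G_e(u,v)&=\min\{n_an_b\,g_{c_e}(u,v),\,1/\eta\},\\
L(y)&=\sum_{e=ab}W_e\,n_an_b\sum_{u}\bigl(y_a(u)+y_b(u)\bigr)\,d(c_e,u),\\
Q(y,z)&=\tfrac12\sum_{e=ab}W_e\bigl(G_e(y_a,z_b)+G_e(z_a,y_b)\bigr).
\end{aligned}
$$

The *surrogate* is $F(y)=L(y)-Q(y,y)$. We will use it after scaling the metric so that OPT is of order 1.

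**Corollary 2.3.** *Every labeling $x$ satisfies $\mathrm{cost}(x)\le F(x)$. If $R_{c_e}(V_a,V_b)\le9$ for every edge $e=ab$, then $F(x)\le\mathrm{cost}(x)+O(\eta)$.*

*Proof.* The value $L(x)$ lies between $\sum_eW_eR_{c_e}(V_a,V_b)$ and $1+2\eta^2$ times this sum. Apply Lemma 2.2 to each edge with $\tau=1/(\eta n_an_b)$, using $|V_a||V_b|\ge n_an_b/4$. ∎

The following lemma lets us choose among candidate labelings and report a cost.

**Lemma 2.4.** *The cost of a given labeling can be estimated within a factor $1\pm\eta$ in time $O(n\log n)$, with probability at least $1-1/n$.*

*Proof.* For each edge $ab$, draw $O(\log n)$ points of $V_b$ and keep the point $c$ minimizing $R=R_c(V_a,V_b)$. It is central with high probability. If $R=0$, the edge costs nothing. Otherwise, draw $(u,v)\in V_a\times V_b$ with probability $(d(c,u)+d(c,v))/R$. This distribution is a mixture of two product distributions, so it is easy to sample. The ratio $d(u,v)/(d(c,u)+d(c,v))$ lies in $[0,1]$ and has mean $d(V_a,V_b)/R\ge1/6$. By Lemma A.1, $O(\log n)$ draws suffice. ∎

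## 3. DOMINATING PATTERNS IN NEAR-LINEAR TIME

**Theorem 1.** *Let $H$ be dominating. Suppose that all weights equal 1, or that the labels without loops are pairwise adjacent. Then the $H$-partition problem has a $(1+\epsilon)$-approximation algorithm running in time $O(n\log n)$. If each size is instead restricted to a given interval of positive integers, the time is $O(n\log^{k+1}n)$.*

### 3.1. Finding the Centers

Call a point $c$ *good* for $e=ab$ if $R_c(V_a^*,V_b^*)\le8\,\mathrm{OPT}$. We find good points by sampling far from the points already chosen, a method similar to that of [19].

**Lemma 3.1.** *Let $H$ be any dominating pattern. In time $O(n)$ one can find a set $M$ of $O(1)$ points such that, with probability at least $0.99$, every edge $e=ab$ has the following properties.*

(a) *$M$ contains a good point for $e$.*

(b) *For every $0<\theta\le1$, at most $16kn_b/\theta$ points are farther than $\theta\,\mathrm{OPT}/(n_an_b)$ from $M$.*

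*Proof.* We first show that (b) holds for $e$ whenever (a) holds for all edges having an end $h$ with $n_h>n_b$. A class with $n_h\le n_b$ contributes at most $n_b$ points to the count. Suppose $n_h>n_b$. Since $H$ is dominating, there is an edge joining $h$ to some $h'\in\{a,b,h\}$, and $|V_{h'}^*|\ge n_a/2$. A good point $c$ for this edge satisfies $d(c,V_h^*)\le16\,\mathrm{OPT}/n_a$. By Markov's inequality, $V_h^*$ contributes at most $16n_b/\theta$ points.

Now start with $M=\emptyset$ and process the edges in nonincreasing order of $n_b$. For $e=ab$, select the $\min\{n,16kn_b\}$ points farthest from $M$, and add a sufficiently large constant number of uniform samples from them to $M$. For the first edge, all of $V$ is selected.

Assume that (a) holds for the earlier edges. At least $n_b/4$ points are central for $(V_a^*,V_b^*)$. If one of them is within $\mathrm{OPT}/(n_an_b)$ of $M$, then $M$ already contains a good point, by Lemma 2.1(b). Otherwise, property (b) with $\theta=1$ shows that all central points are selected. Each sample is then central, hence good, with probability at least $1/(64k)$. A union bound over the edges completes the proof. ∎

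### 3.2. Optimizing the Linear Part

**Lemma 3.2.** *Suppose that $V$ is divided into $O(1)$ types. We are given costs $\ell(u,a)\ge0$, and lower and upper bounds on each $|V_a|$ and on $|V_a\cap Y|$ for each type $Y$. In time $O(n\log n)$ one can minimize $\sum_u\ell(u,x(u))$ subject to these bounds within a factor $1+\eta$, or report infeasibility.*

*Proof.* The constraints describe a flow from points, through (type, label) pairs, to labels. By binary search, find the least $\beta$ such that some feasible assignment uses only costs at most $\beta$. Each test takes linear time, since points with the same type and the same allowed labels can be merged. If $\beta=0$, we are done.

Otherwise the optimum lies in $[\beta,n\beta]$. Forbid costs above $n\beta$, and round the others up to numbers $\frac{\eta\beta}{3n}(1+\eta/3)^i$ with integer $i\ge0$. This increases the optimum by a factor of at most $1+\eta$. The points now form $O(\log^kn)$ groups of interchangeable points, and we solve a minimum-cost flow problem of polylogarithmic size. ∎

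Assume that $M$ satisfies Lemma 3.1. Apply Lemma 3.2 to minimize $L$ for each of the $O(1)$ ways to choose centers from $M$. The smallest value found lies between OPT and $C\cdot\mathrm{OPT}$, where $C$ depends only on $H$. We divide all distances by this value, so that $1/C\le\mathrm{OPT}\le1$.

### 3.3. Simplifying the Quadratic Part

A *step function* is a function on $V\times V$ of absolute value $O(1)$ that depends only on the types of its arguments, for some division of $V$ into $O(1)$ types. We use the following theorem of Frieze and Kannan [11].

> Fix $\delta,\delta'>0$. Given query access to an $m\times m$ matrix with entries in $[-1,1]$, a randomized algorithm finds a step function, and the types of all rows and columns, in time $O(m)$. With probability at least $1-\delta'$, the sums of the matrix and of the step function over any rectangle differ by at most $\delta m^2$.

**Lemma 3.3.** *Suppose that every label without a loop is adjacent to all other labels. Given centers in $M$, one can compute step functions $\widetilde G_e$ in time $O(n\log n)$. For some choice of centers, we have $R_{c_e}(V_a^*,V_b^*)\le9$ for all $e=ab$ and, with probability at least $0.99$,*

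$$\widetilde G_e(x_a,x_b)\le G_e(x_a,x_b)+O(\eta)\ \text{ for all labelings }x,\qquad \widetilde G_e(x^*_a,x^*_b)\ge G_e(x^*_a,x^*_b)-O(\eta).$$

*Proof.* We treat each edge separately.

*Case 1: $n_b\ge(1-\eta^2)n$.* Let $c_e$ be good for $e$. For every labeling, $x_b$ is within $O(\eta^2)$ of the uniform distribution in $\ell_1$. Hence $G_e(u,x_b)$ is within $O(\eta)$ of $\frac1n\sum_vG_e(u,v)$. Estimate this average within $\eta$ for all $u$, using $O(\log n)$ uniform samples. Let $\widetilde G_e(u,v)$ be the estimate for $u$, rounded to a multiple of $\eta$.

*Case 2: $n_b<(1-\eta^2)n$ and $n_a\le\eta^3n_b$.* Put $\widetilde G_e=0$, so the first inequality holds. The label $b$ has a neighbor $h$ with $n_h\ge\eta^2n_b/k$: take $h=b$ if $b$ has a loop, and otherwise take the other label with the largest $n_h$. Let $c_e$ be good for the edge joining $b$ and $h$. Then

$$n_a\,d(c_e,V_b^*)\le16n_a/n_h\le16k\eta.$$

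By Lemma 2.1(a),

$$G_e(x_a^*,x_b^*)\le R_{c_e}(V_a^*,V_b^*)-d(V_a^*,V_b^*)\le32k\eta.$$

This proves the second inequality and shows that $R_{c_e}(V_a^*,V_b^*)\le2$.

*Case 3: all remaining edges.* Here $n_a>\eta^3n_b$. Let $c_e$ be good for $e$, and let $U$ be the set of points farther than $\eta/(n_an_b)$ from $M$. Lemma 3.1(b) gives $|U|\le16kn_b/\eta$. On $U\times U$, apply the Frieze–Kannan theorem to $\eta G_e$ with $\delta=\eta^7$, and divide the result by $\eta$. For every labeling, the resulting error is at most $\eta^6|U|^2/(n_an_b)=O(\eta)$.

Outside $U\times U$, replace each argument not in $U$ by its nearest point in $M$. This changes $G_e$ by at most $4\eta$. Then round to a multiple of $\eta$. The result is a step function: a point outside $U$ matters only through its nearest point in $M$, and a point $u\in U$ only through the rounded values $G_e(u,v)$ for $v\in M$. ∎

*Proof of Theorem 1.* Suppose that $h$ and $h'$ are nonadjacent labels without loops. Every edge at $h'$ has an end adjacent to $h$, and conversely, so the two labels have the same neighbors. With unit weights, we may merge them and add their sizes, or size intervals, without changing the problem. The merged pattern is dominating. So we may assume that labels without loops are pairwise adjacent. They are also adjacent to all labels with loops, and Lemma 3.3 applies.

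Consider a narrow instance. For each choice of centers in $M$, compute the step functions and take the common refinement of their types. Guess $x_a^*(Y)$ for every label $a$ and type $Y$, to a constant accuracy that determines each $\widetilde G_e(x_a^*,x_b^*)$ within $\eta$. There are $O(1)$ guesses. For each, use Lemma 3.2 to minimize $L$ over the labelings that agree with it.

For the right centers and the right guess, the resulting labeling $x$ satisfies

$$
\begin{aligned}
\mathrm{cost}(x)\le F(x)&\le L(x)-\sum_eW_e\widetilde G_e(x_a,x_b)+O(\eta)\\
&\le(1+\eta)L(x^*)-\sum_eW_e\widetilde G_e(x^*_a,x^*_b)+O(\eta)\\
&\le F(x^*)+O(\eta)\le\mathrm{OPT}+O(\eta).
\end{aligned}
$$

We select among the candidates by Lemma 2.4. Since $\mathrm{OPT}\ge1/C$, a small enough $\eta$ gives the claimed ratio.

Finally, each size interval splits into $O(\log n)$ narrow intervals. We solve the feasible ones among the $O(\log^kn)$ resulting instances and select again by Lemma 2.4. ∎

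## 4. ARBITRARY PATTERNS

From now on the sizes are exact, and all profiles consist of probability distributions.

**Theorem 2.** *For every pattern $H$, the $H$-partition problem has a $(1+\epsilon)$-approximation algorithm running in time $n^{O(\log n)}$. If $H$ has no isolated label, the algorithm makes $\widetilde O(n\kappa)$ queries, where*

$$\kappa=\max_{ab\in E,\ n_a\le n_b}\ \min\{\sqrt{n_a},\,n/n_b\}\le n^{1/3}.$$

*If $H$ is dominating, it makes $\widetilde O(n)$ queries.*

### 4.1. Estimating a Transportation Cost

We begin with the main sampling lemma. Its difficulty is that classes of very different sizes compete for the same points, while their costs are observed at very different rates.

**Lemma 4.1.** *Consider at most $n$ points and at most $k$ labels, with prescribed positive sizes $n_a$. Let $P=\min_x\sum_u\ell(u,x(u))$, where*

$$\ell(u,a)=\ell_0(u,a)-\sum_{j:\,a_j=a}t_j(u),\qquad 0\le t_j(u)\le\omega_j/n_{a_j}\quad(j=1,\dots,J).$$

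*Here $J=O(1)$, and the function $\ell_0$, the labels $a_j$, and the numbers $\omega_j\le n^{O(1)}$ are known. Give each point an independent uniform priority $\pi(u)\in[0,1]$. For a parameter $\Lambda\ge 1$, suppose that $t_j(u)$ is revealed whenever*

$$\pi(u)\le q_j:=\min\{1,\ \Lambda(1+\omega_j^2)/n_{a_j}\}.$$

*Then in polynomial time one can compute $\widehat P$ such that*

$$\Pr\bigl[|\widehat P-P|>\eta\bigr]\le n^{O(1)}\exp\bigl(-\Lambda\eta^2/(48J^4)\bigr).$$

*Proof.* Absorb the terms with $q_j=1$ into $\ell_0$. If none remain, compute $P$ exactly. Otherwise order the terms so that $1>q_1\ge\dots\ge q_J$. Let $\ell_j$ be obtained from $\ell_0$ by subtracting only the first $j$ terms. For a vector $\lambda$ indexed by the labels, put

$$f_j(u)=\min_a\bigl(\ell_j(u,a)-\lambda_a\bigr),\qquad D(\lambda)=\sum_an_a\lambda_a+\sum_uf_J(u).$$

Linear programming duality and the integrality of the transportation polytope give $P=\max_\lambda D(\lambda)$.

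*A finite set of dual vectors.* Adding a constant to all coordinates does not change $D$, so fix one coordinate to be 0. The function $D$ is affine on each cell of the arrangement of hyperplanes $\lambda_a-\lambda_b=\ell(u,a)-\ell(u,b)$. Its maximum is therefore attained at a vertex. A vertex is determined by a spanning tree on the labels and one point $u$ for each tree edge. Replacing $\ell$ by $\ell_0$ in its equations moves each coordinate by at most $k\sum_j\omega_j$. Thus a maximizer lies within $n^{O(1)}$ of one of $n^{O(1)}$ known vectors.

Take grids of spacing $\eta/(4n)$ in these neighborhoods. Since $D$ is $2n$-Lipschitz in $\ell_\infty$, we obtain a known set of $n^{O(1)}$ vectors, independent of $\pi$, one of which has $D(\lambda)\ge P-\eta/2$.

*The estimator.* Put $\Delta_j(u)=f_{j-1}(u)-f_j(u)$, so that $0\le\Delta_j(u)\le\omega_j/n_{a_j}$. If $\pi(u)\le q_j$, then the first $j$ terms are revealed at $u$, and $\Delta_j(u)$ is known. Hence we can compute the unbiased estimate

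$$\widehat D(\lambda)=\sum_an_a\lambda_a+\sum_uf_0(u)-\sum_{j=1}^J\ \sum_{u:\,\pi(u)\le q_j}\frac{\Delta_j(u)}{q_j}.\tag{1}$$

Let $\widehat P$ be its maximum over our set of vectors.

*The variance.* Fix $\lambda$ and an optimal assignment $x$. Define

$$\rho(u)=\ell(u,x(u))-\lambda_{x(u)}-f_J(u)\ge0,\qquad \Gamma=\sum_u\rho(u)=P-D(\lambda),$$

and let $\beta_j(u)=\sum_{i\ge j:\,a_i=x(u)}\omega_i/n_{a_i}$. Using the label $x(u)$ to bound $f_{j-1}(u)$, we get

$$\Delta_j(u)\le f_{j-1}(u)-f_J(u)\le\rho(u)+\beta_j(u).$$

Multiply by $2\Delta_j(u)$ and use $2\Delta_j\beta_j\le\Delta_j^2+\beta_j^2$ to obtain

$$\Delta_j(u)^2\le2\Delta_j(u)\rho(u)+\beta_j(u)^2.$$

The definition of $q_j$ gives $\Delta_j(u)/q_j\le1/(2\Lambda)$. Exactly $n_a$ points have $x(u)=a$, so the Cauchy–Schwarz inequality gives

$$\sum_u\beta_j(u)^2\le J\sum_{i\ge j}\frac{\omega_i^2}{n_{a_i}}\le\frac J\Lambda\sum_{i\ge j}q_i\le\frac{J^2q_j}{\Lambda}.$$

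The $j$th inner sum in (1) is thus a sum of independent variables in $[0,1/(2\Lambda)]$, with variance at most $\sum_u\Delta_j(u)^2/q_j\le(\Gamma+J^2)/\Lambda$. By Lemma A.2, it deviates from its mean by more than $(\eta+\Gamma)/(4J)$ with probability at most

$$2\exp\left(-\frac{\Lambda(\eta+\Gamma)^2}{48J^2(\Gamma+J^2)}\right)\le2\exp\left(-\frac{\Lambda\eta^2}{48J^4}\right).$$

Take a union bound over $j$ and $\lambda$. Outside the failure event, $|\widehat D(\lambda)-D(\lambda)|\le(\eta+\Gamma)/4$ for all our vectors. Hence $\widehat D(\lambda)\le P+\eta/4$ for all of them, and $\widehat D(\lambda)\ge P-\eta$ for one with $\Gamma\le\eta/2$. ∎

### 4.2. Preprocessing

Until Section 4.6, assume that $H$ has no isolated label. Each label $a$ then has a neighbor $h$, possibly itself. By averaging, some $c\in V_h^*$ has $d(c,V_a^*)\le\mathrm{OPT}$. So the optimal $k$-median cost of $V$ is at most $k\cdot\mathrm{OPT}$.

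Indyk's algorithm [16] finds, in time $\widetilde O(nk)$ and with constant probability, $O(k)$ centers whose cost is within a constant factor of the optimal $k$-median cost. Repeat it to reach success probability $0.99$, and let $M$ be the best set found. If $H$ is dominating, add the set from Lemma 3.1 to $M$. Query all of $M\times V$. Let $\bar u$ be the point of $M$ nearest to $u$, and put $r_u=d(u,\bar u)$. Then $\sum_ur_u=O(\mathrm{OPT})$.

Moving every $u$ to $\bar u$ changes the cost of any labeling by at most $2n(\sum_eW_e)\sum_ur_u$. We can solve the moved instance in polynomial time by enumerating how many points at each location receive each label. Its optimum plus this error bound lies between OPT and $O(n)\cdot\mathrm{OPT}$. By trying $O(\log n)$ scalings, we may therefore assume that

$$1/2\le\mathrm{OPT}\le1,\qquad\sum_ur_u=O(1).\tag{2}$$

For $e=ab$, let $U_e=\{u:r_u>\eta/(n_an_b)\}$. By (2), $|U_e|=O(n_an_b)$. Since also $|U_e|\le n$,

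$$|U_e|^2=O(n\cdot n_an_b).\tag{3}$$

Let $\sigma_e(u)=u$ for $u\in U_e$ and $\sigma_e(u)=\bar u$ otherwise. The pseudometric $d_e(u,v)=d(\sigma_e(u),\sigma_e(v))$ is already known outside $U_e\times U_e$. For every labeling, $|d_e(V_a,V_b)-d(V_a,V_b)|\le2\eta$.

From now on we use $d_e$ in the terms of $L$, $Q$, and $F$ that belong to $e$. The proof of Corollary 2.3 treats each edge separately, so

$$\mathrm{cost}(x)\le F(x)+O(\eta)\quad\text{for all labelings and all centers}.\tag{4}$$

If $R_{c_e}(V_a^*,V_b^*)\le9$ in $d_e$ for every edge, then also

$$F(x^*)\le\mathrm{OPT}+O(\eta).\tag{5}$$

### 4.3. Guesses and Queries

Set

$$T=\eta^{-2},\qquad n_0=k^T\eta^{-2},\qquad s=\lceil6\eta^{-4}\ln n\rceil,\qquad\Lambda=C's\ln n,$$

where $C'$ is a sufficiently large constant. In particular, $\Lambda\ge n_0$. Call a label $a$ *small* if $n_a<n_0$.

A *guess* $\gamma$ specifies a center $c_e\in V$ for each edge, and disjoint classes of the correct sizes for the small labels. There are $n^{O(1)}$ guesses. A profile is *sparse* if each of its distributions is uniform on a multiset of $s$ points. For a guess $\gamma$ and a sparse profile $w$, define

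$$P_\gamma(w)=\min_x\bigl(L(x)-2Q(w,x)\bigr),$$

where $x$ ranges over labelings with the guessed small classes. This is a transportation problem. Let $x(\gamma,w)$ be the minimizer returned by a fixed deterministic algorithm. Let $\mathcal X$ consist of $x^*$ and all the labelings $x(\gamma,w)$. Then $|\mathcal X|\le n^{O(s)}$, and $\mathcal X$ does not depend on the samples drawn next.

For each label $a$, form $S_a$ by including each point independently with probability $\min\{1,\Lambda/n_a\}$. Independently, draw the priorities $\pi(u)$. For $e=ab$, the set of *candidate centers* is $C_e=M$ if $H$ is dominating, and $C_e=S_b$ otherwise. A guess is *visible* if $c_e\in C_e$ for all $e$. A sparse profile $w$ is *visible* if each $w_a$ is supported on $S_a$.

**Lemma 4.2.** *An expected $O(\Lambda^2n\kappa)$ queries suffice to compute, for all visible $\gamma,w,z$, both $Q(w,z)$ and an estimate $\widehat P_\gamma(w)$. With probability $1-o(1)$, all these estimates satisfy $|\widehat P_\gamma(w)-P_\gamma(w)|\le\eta$. If $H$ is dominating, an expected $O(\Lambda^2n)$ queries suffice.*

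*Proof.* In the transportation problem, the edge $e=ab$ contributes

$$W_en_b\,d_e(c_e,u)-W_e\,G_e(u,w_b)/n_a\tag{6}$$

to the cost of giving $u$ the label $a$. It makes the symmetric contribution for the label $b$. A loop makes both contributions.

The second term of (6) has the form required by Lemma 4.1, with $\omega=W_e/\eta$. The first term is known if $c_e\notin U_e$. If $c=c_e\in U_e$, it lies below the known number $W_en_b(d(\bar c,\sigma_e(u))+r_c)$ by at most $2W_en_br_c$. So it also has the required form, with

$$\omega_c=2W_en_an_br_c.$$

The same values of $\omega$ work for the label $b$.

For the edge $e$, let $S_a^+$ consist of $S_a$ and all points with $\pi(u)\le\Lambda(1+W_e^2/\eta^2)/n_a$. Define $S_b^+$ in the same way. We query the following pairs **inside $U_e\times U_e$**:

1. all pairs in $(S_a^+\cup S_b^+)\times S_b^+$;
2. all pairs $(c,u)$ with $c\in C_e$ and $\pi(u)\le\Lambda(1+\omega_c^2)/n_a$.

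The first group determines $G_e$ on $S_a^+\times S_b^+$ for every candidate center. It therefore determines $Q(w,z)$ and reveals the second terms at the required rates. The second group reveals the first terms at the required rates for both ends, because $n_a\le n_b$.

For small labels all rates equal 1, so the contribution of the guessed classes is known exactly. Apply Lemma 4.1 to the remaining points and labels. Conditional on the sets $S_a$, a union bound over the $n^{O(s)}$ visible pairs $(\gamma,w)$ gives the accuracy claim, provided $C'$ is large enough.

By (3), the first group has expected size $O(\Lambda^2|U_e|^2/(n_an_b))=O(\Lambda^2n)$. If $H$ is dominating, the second group is empty, since $M\cap U_e=\emptyset$. Otherwise its expected size is at most

$$\frac{\Lambda^2|U_e|^2}{n_an_b}+\frac{\Lambda n}{n_b}\sum_{c\in V}\min\{1,\ 4\Lambda W_e^2n_an_b^2r_c^2\}.$$

The last sum is at most $n$. By (2) and the inequality $\min\{1,t^2\}\le t$, it is also $O(n_b\sqrt{\Lambda n_a})$. The total is therefore $O(\Lambda^2n\min\{\sqrt{n_a},n/n_b\})$. ∎

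For visible $\gamma$ and $z$, define

$$\mathrm{score}(\gamma,z)=\max_{w\text{ visible}}\bigl(\widehat P_\gamma(w)+2Q(w,z)\bigr)-Q(z,z).$$

The algorithm finds a pair of minimum score by enumeration, in time $n^{O(s)}$. In the next two subsections we assume that all estimates are accurate.

### 4.4. Some Guess Has a Low Score

Fix a guess. Say that a profile $w$ *mimics* a profile $y$ if $|G_e(w_h,v)-G_e(y_h,v)|\le\eta$ for every edge $e$, each end $h$ of $e$, and every $v\in V$. In that case

$$|Q(w,z)-Q(y,z)|=O(\eta)\quad\text{for every profile }z.\tag{7}$$

**Lemma 4.3.** *With probability $1-o(1)$, the sets $S_a$ have the following property for every guess. Given a profile $y$ written as a convex combination of visible profiles and members of $\mathcal X$, one can draw, without queries, a visible profile that mimics $y$ with probability $1-O(n^{-2})$.*

*Proof.* For $x\in\mathcal X$, let $x_a^S$ be the uniform distribution on $V_a\cap S_a$. If $n_a\le\Lambda$, then $x_a^S=x_a$. Otherwise $|V_a\cap S_a|\ge\Lambda/2$ with probability $1-e^{-\Omega(\Lambda)}$, and conditional on its size this is a uniform subset of $V_a$. For a fixed edge, center, and point $v$, Lemma A.1 then gives

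$$|G_e(x_a^S,v)-G_e(x_a,v)|\le\eta/2$$

except with probability $2e^{-\Lambda\eta^4/4}$. A union bound over $n^{O(s)}$ choices shows that all these inequalities hold with probability $1-o(1)$.

In the given convex combination, replace each labeling $x$ by $x^S$. The resulting profile is supported on the sets $S_a$. Draw $s$ independent points from each of its distributions. By Lemma A.1, this changes any one of the $O(n)$ relevant averages by more than $\eta/2$ with probability at most $2e^{-s\eta^4/2}\le2n^{-3}$. ∎

**Lemma 4.4.** *With probability $1-o(1)$, the minimum score is at most $\mathrm{OPT}+O(\eta)$.*

*Proof.* If $H$ is dominating, choose a good point $c_e\in M$ for each edge. In $d_e$ it has $R_{c_e}(V_a^*,V_b^*)\le8+2\eta$. Otherwise, with probability at least $1-e^{-\Lambda/2}$, the set $S_b$ contains a point that is central for $(V_a^*,V_b^*)$ in $d_e$. Such a point has $R_{c_e}(V_a^*,V_b^*)\le6(1+2\eta)$. In both cases (5) holds.

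Let $\gamma$ consist of these centers and the small classes of $x^*$. By Lemma 4.3, some visible $z$ mimics $x^*$. The labeling $x^*$ is feasible in the definition of $P_\gamma(w)$. So (7) gives, for every visible $w$,

$$\widehat P_\gamma(w)+2Q(w,z)\le L(x^*)-2Q(w,x^*)+2Q(w,z)+\eta\le L(x^*)+O(\eta).$$

Two more applications of (7) give $Q(z,z)\ge Q(x^*,x^*)-O(\eta)$. Hence $\mathrm{score}(\gamma,z)\le F(x^*)+O(\eta)\le\mathrm{OPT}+O(\eta)$. ∎

### 4.5. A Low Score Yields a Good Labeling

**Lemma 4.5.** *Assume the property in Lemma 4.3. Given visible $\gamma$ and $z$, one can use $O(ns)$ queries to find $T$ labelings with the guessed small classes whose average $y$ satisfies $F(y)\le\mathrm{score}(\gamma,z)+O(\eta)$ with probability $1-o(1)$.*

*Proof.* Put $y^0=z$. For $t=0,\dots,T-1$, do the following.

- Draw a visible $w^t$ that mimics $y^t$.
- Query all distances from the centers and from the support of $w^t$, and compute $x^t=x(\gamma,w^t)$.
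- Put $y^{t+1}=y^t+(x^t-z)/T$.

Each $y^t$ is a convex combination of $z$ and members of $\mathcal X$, so Lemma 4.3 applies at every step. The profile $y=y^T$ is the average of $x^0,\dots,x^{T-1}$.

The functions $G_e$ are bounded by $1/\eta$, so $|Q(x^t-z,x^t-z)|/T=O(\eta)$. Expanding $F$ and using (7),

$$
\begin{aligned}
T\bigl(F(y^{t+1})-F(y^t)\bigr)&\le L(x^t)-L(z)-2Q(y^t,x^t-z)+O(\eta)\\
&\le P_\gamma(w^t)+2Q(w^t,z)-L(z)+O(\eta)\\
&\le\mathrm{score}(\gamma,z)+Q(z,z)-L(z)+O(\eta)\\
&=\mathrm{score}(\gamma,z)-F(z)+O(\eta).
\end{aligned}
$$

Sum over $t$ and divide by $T$. The term $F(z)$ cancels. ∎

**Lemma 4.6.** *Let $y$ be the average of $T$ labelings that agree on the small classes. Without queries, one can draw a labeling $x$ with $\mathbf E[F(x)]\le F(y)+O(\eta)$.*

*Proof.* Define the type of a point to be its sequence of $T$ labels. There are at most $k^T$ types, and each $y_a$ is constant on each type. The matrix with entries $n_ay_a(Y)$, indexed by types $Y$ and labels $a$, has integer row sums $|Y|$ and column sums $n_a$. By integrality of flows, it is a convex combination of integer matrices with the same sums, in which each entry is rounded up or down. Draw a matrix $(m_{Ya})$ from this combination. Independently in each type, assign labels uniformly at random subject to these counts.

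We have $\mathbf E[x_a]=y_a$, so $\mathbf E[L(x)]=L(y)$. If an end of $e$ is small, its class is deterministic, and $\mathbf E[G_e(x_a,x_b)]=G_e(y_a,y_b)$.

Suppose that neither end is small. Condition on the matrix, and let $y'_a$ be the conditional mean of $x_a$. Then $\|y_a'-y_a\|_1\le k^T/n_0$, and likewise for $b$. Compare the conditional mean of $x_a\otimes x_b$ with $y'_a\otimes y'_b$. They agree on $Y\times Y'$ when $Y\ne Y'$. On $Y\times Y$ they have equal total mass, and each is constant on the diagonal and constant off it. Each has diagonal mass at most $m_{Ya}/(n_an_b)$ there. Their $\ell_1$ distance is therefore at most $2/n_b$.

Consequently,

$$\bigl|\mathbf E[G_e(x_a,x_b)]-G_e(y_a,y_b)\bigr|\le\frac{2k^T+2}{\eta n_0}=O(\eta).\qquad∎$$

### 4.6. Concluding the Proof of Theorem 2

*Proof of Theorem 2.* Suppose first that no label is isolated. For each of the $O(\log n)$ scalings, find a pair of minimum score and apply Lemmas 4.5 and 4.6. Abandon a run if it exceeds the time bound for the correct scaling, or 100 times the bound on the expected number of queries.

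Consider the correct scaling. By Markov's inequality, its run is abandoned with probability at most $0.01$. On the events in Lemmas 4.2–4.5, Lemma 4.6 and (4) give $\mathbf E[\mathrm{cost}(x)]\le\mathrm{OPT}+O(\eta)$. The variable $\mathrm{cost}(x)-\mathrm{OPT}$ is nonnegative, so it is $O(\eta)$ with probability at least $0.99$. We choose among the runs by Lemma 2.4. The total failure probability, including preprocessing, is below $1/3$.

Since $\Lambda=O(\log^2n)$, the stated query bounds follow. The time is $n^{O(\log n)}$. Also, $\min\{\sqrt{n_a},n/n_b\}\le\min\{\sqrt{n_b},n/n_b\}\le n^{1/3}$.

If some label is isolated, query all distances and take $M=V$, so that all $r_u$ vanish. OPT is within a factor $O(n^2)$ of the largest distance charged in $x^*$. Thus polynomially many scalings suffice to obtain (2), and the rest of the algorithm applies unchanged. Here we compare the runs by their exact costs. ∎

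## 5. LOWER BOUNDS AND THE CLASSIFICATION

**Theorem 3.** *Fix a pattern $H$. In the worst case over metrics and sizes, estimating OPT within any constant factor, with probability at least $2/3$, requires*

(a) *$\Omega(n)$ queries if $H$ has no isolated label;*

(b) *$\Omega(n^{4/3}/\log n)$ queries if $H$ is not dominating;*

(c) *$\Omega(n^2)$ queries if $H$ has an isolated label.*

*Moreover, if $H$ is not dominating and randomized ETH holds, no randomized polynomial-time algorithm approximates the $H$-partition problem within a constant factor below 2.*

If $H$ is not dominating, fix an edge $ab$ and a label $h$ without a loop that is adjacent to neither $a$ nor $b$. Necessarily $h\notin\{a,b\}$. For an even integer $m$, define the *test sizes* as follows. Put $n_a=n_b=m/2$ if $a\ne b$, and $n_a=m$ if $a=b$. Give one point to each label outside $\{a,b,h\}$, and all remaining points to $h$.

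Every edge not contained in $\{a,b\}$ now has a one-point class at one end. If distances are $O(1)$, these edges cost $O(n)$ in total.

### 5.1. Detecting a Slightly Larger Cluster

**Lemma 5.1.** *Part (b) of Theorem 3 holds.*

*Proof.* Put

$$K=\lceil n^{1/3}\rceil,\qquad\mu=n/(2K),\qquad z=\lceil4\sqrt{\mu\ln n}\rceil,\qquad\delta=4z/\mu.$$

Give each point an independent uniform color in $[K]$. In the distribution $\mathcal D_0$, each point is independently *active* with probability $1/2$. In $\mathcal D_i$, for $i\in[K]$, points of color $i$ are instead active with probability $(1+\delta)/2$. The active points of one color form a *cluster*, and each inactive point forms a cluster by itself. Distinct points are at distance $1/n$ if they share a cluster, and at distance 1 otherwise. This is a metric. Use the test sizes for an even $m\in[\mu+2z,\mu+3z]$.

*The gap.* Under $\mathcal D_i$, Lemma A.2 shows that the cluster of color $i$ has at least $m$ points with probability $1-o(1)$. Placing $V_a\cup V_b$ inside it gives $\mathrm{OPT}=O(n)$.

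Under $\mathcal D_0$, with probability $1-o(1)$ every cluster has at most $m-z$ points. If $a=b$, every labeling then has $d(V_a,V_a)\ge mz$. If $a\ne b$, a cluster containing $t$ points of $V_a\cup V_b$ contains at most $t^2/4$ pairs of $V_a\times V_b$. So at most $m(m-z)/4$ of the $m^2/4$ pairs share a cluster. In both cases

$$\mathrm{OPT}\ge mz/4=\Omega(n\sqrt{\log n}).$$

A constant-factor estimator therefore distinguishes $\mathcal D_0$ from the uniform mixture of $\mathcal D_1,\dots,\mathcal D_K$ with constant advantage.

*The number of queries.* By averaging, it suffices to consider a deterministic algorithm making at most $q$ queries, each on two distinct points. Give it a stronger oracle. The oracle says whether the two points have equal colors and, if so, says whether each is active. We then call both points *exposed*.

We claim that under $\mathcal D_0$ the expected number of exposed points is at most $8q/K$. At most $4q/K$ points take part in $K/2$ or more queries. Consider a query involving an unexposed point $u$ with fewer than $K/2$ earlier partners. Condition on the transcript and on the colors of all other points. The color of $u$ is then uniform among the colors not used by these partners, so the query exposes $u$ with probability at most $2/K$. Summing over both ends of all queries proves the claim.

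Let $N_i$ be the number of exposed points of color $i$. The colors have the same distribution in all cases. Given the colors, $\mathcal D_0$ and $\mathcal D_i$ differ only in the activity bits of color $i$. Each such bit, when first revealed, contributes $-\frac12\ln(1-\delta^2)\le\delta^2$ to the Kullback–Leibler divergence. By the chain rule, the divergence of the transcript under $\mathcal D_0$ from the transcript under $\mathcal D_i$ is at most $\delta^2\,\mathbf E_{\mathcal D_0}[N_i]$.

The average of these divergences over $i$ is at most $8\delta^2q/K^2$. By Pinsker's inequality and concavity, the advantage is at most $2\delta\sqrt q/K$. Hence

$$q=\Omega(K^2/\delta^2)=\Omega(n^{4/3}/\log n).\qquad∎$$

### 5.2. Hardness in Polynomial Time

We use a theorem of Manurangsi [20]. Under ETH, no polynomial-time algorithm, given an $N$-vertex graph and an integer $t$, distinguishes between the following cases:

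- the graph contains a clique on $t$ vertices;
- every set of $t$ vertices spans at most $\xi\binom t2$ edges, where $\xi=N^{-1/(\log\log N)^c}$ for an absolute constant $c$.

Under randomized ETH, the same holds for randomized algorithms.

**Lemma 5.2.** *The last assertion of Theorem 3 holds.*

*Proof.* We may assume that $t$, and hence $N$, exceeds any given constant, since otherwise exhaustive search is polynomial. Replace each vertex by $2N$ points, and add $k$ further points. Distinct points are at distance 1 if they come from equal or adjacent vertices, and at distance 2 otherwise. Use the test sizes with $m=2Nt$.

Let $Z$ be the total weight of the pairs charged by edges contained in $\{a,b\}$. It is independent of the labeling, and $Z\ge m^2/4$. If there is a $t$-clique, then $\mathrm{OPT}\le Z+O(n)=(1+O(1/t))Z$.

In the other case, consider any set of $m$ points. Let $p_v$ be the fraction of the copies of $v$ that it contains, so $\sum_vp_v\le t$. Select each vertex $v$ independently with probability $p_v$, and let $j$ be the number selected. Any $j$ vertices span at most $\xi\max\{j,t\}^2/2$ edges, and $\mathbf E[\max\{j,t\}^2]\le3t^2$. So the sum of $p_up_v$ over ordered adjacent pairs is at most $3\xi t^2$.

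It follows that at most $(3\xi+1/t)m^2+k$ ordered pairs of our $m$ points are at distance less than 2. Applying this to $V_a\cup V_b$ gives $\mathrm{OPT}\ge(2-O(\xi+1/t))Z$. An approximation within a constant below 2 would distinguish the two cases. ∎

### 5.3. Concluding the Classification

*Proof of Theorem 3.* It remains to prove (a) and (c).

For (a), take all sizes to be at least 2. The uniform metric has $\mathrm{OPT}=O(n^2)$. Moving one random point to distance $n^3$ from all others makes $\mathrm{OPT}\ge n^3$. Detecting that point requires $\Omega(n)$ queries.

For (c), fix an isolated label and give two points to every other label. The uniform metric has $\mathrm{OPT}\ge1$. Reducing the distances within a random set of $2k$ points to $1/n$ makes $\mathrm{OPT}=O(1/n)$. Any fixed pair is affected with probability $O(1/n^2)$, so detecting the change requires $\Omega(n^2)$ queries. ∎

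These proofs use only a constant distinguishing advantage. By Lemma 2.4, parts (b) and (c) therefore also apply to algorithms that return a labeling without estimating its cost.

Theorems 1–3 together give the classification.

**Theorem 4.** *Fix a pattern $H$ and $\epsilon>0$. In the worst case over metrics and prescribed positive sizes, the randomized query complexity of $(1+\epsilon)$-approximating the $H$-partition problem is*

- *$\widetilde\Theta(n)$ if $H$ is dominating;*
- *$\widetilde\Theta(n^{4/3})$ if $H$ is not dominating and has no isolated label;*
- *$\Theta(n^2)$ if $H$ has an isolated label.*

*All three upper bounds are attained in time $n^{O(\log n)}$. In the first case, time $O(n\log n)$ suffices if the weights equal 1. In the other two cases, there is no polynomial-time approximation scheme unless randomized ETH fails.*

## APPENDIX A: CONCENTRATION BOUNDS

We use the following standard inequalities.

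**Lemma A.1 (Hoeffding bound).** *Let $\bar X$ be the mean of $m$ values in $[0,b]$, drawn independently or uniformly without replacement from a finite population. Then for $t>0$,*

$$\Pr\bigl[|\bar X-\mathbf E\bar X|\ge t\bigr]\le2\exp(-2mt^2/b^2).$$

**Lemma A.2 (Bernstein bound).** *Let $X$ be a sum of independent variables in $[0,b]$, with $\mathbf{Var}[X]\le v$. Then for $t>0$,*

$$\Pr\bigl[|X-\mathbf EX|\ge t\bigr]\le2\exp\bigl(-t^2/(2v+bt)\bigr).$$

## REFERENCES

[1] S. Arora, A. Frieze, and H. Kaplan, A new rounding procedure for the assignment problem with applications to dense graph arrangement problems, Math Programming 92 (2002), 1–36.

[2] S. Arora, D. Karger, and M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, J Comput System Sci 58 (1999), 193–210.

[3] S. Barman, Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In Proceedings of STOC, 2015.

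[4] X. Bei and W. Wu, The optimizer's windfall: Bounding hindsight gain under random restrictions, arXiv:2611.03468, 2026.

[5] I. Bender and R. Krauthgamer, Optimal sample complexity for Max-Cut, arXiv:2611.03205, 2026.

[6] A. Czumaj and C. Sohler, Sublinear-time approximation algorithms for clustering via random sampling, Random Struct Algorithms 30 (2007), 226–256.

[7] A. Czumaj and C. Sohler, Small space representations for metric min-sum $k$-clustering and their applications, Theory Comput Syst 46 (2010), 416–442.

[8] A. Dallal and R. Krauthgamer, Dimension reduction and coresets for min-sum $k$-clustering, arXiv:2610.38920, 2026.

[9] W. Fernandez de la Vega, M. Karpinski, and C. Kenyon, Approximation schemes for metric bisection and partitioning. In Proceedings of SODA, 2004.

[10] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, and Y. Rabani, Approximation schemes for clustering problems. In Proceedings of STOC, 2003, pp. 50–58.

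[11] A. Frieze and R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999), 175–220.

[12] M. B. Giles, Multilevel Monte Carlo path simulation, Oper Res 56 (2008), 607–617.

[13] O. Goldreich, S. Goldwasser, and D. Ron, Property testing and its connection to learning and approximation, J ACM 45 (1998), 653–750.

[14] N. Guttmann-Beck and R. Hassin, Approximation algorithms for min-sum $p$-clustering, Discrete Appl Math 89 (1998), 125–142.

[15] N. Guttmann-Beck and R. Hassin, Approximation algorithms for minimum $K$-cut, Algorithmica 27 (2000), 198–207.

[16] P. Indyk, Sublinear time algorithms for metric space problems. In Proceedings of STOC, 1999, pp. 428–434.

[17] P. Indyk, A sublinear time approximation scheme for clustering in metric spaces. In Proceedings of FOCS, 1999, pp. 154–159.

[18] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou, A fixed parameter sublinear time approximation scheme for metric min-sum clustering, arXiv:2610.15148, 2026.

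[19] A. Kumar, Y. Sabharwal, and S. Sen, A simple linear time $(1+\varepsilon)$-approximation algorithm for $k$-means clustering in any dimensions. In Proceedings of FOCS, 2004, pp. 454–462.

[20] P. Manurangsi, Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In Proceedings of STOC, 2017.
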